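# Pricing Conjunctive Queries with Guarantees Independent of the Database Size

Claude

*Autonomous unpublished manuscript*

## Abstract

In query-based pricing, a seller posts prices on $m$ base queries, and each of $n$ buyers pays for the cheapest set of them that determines his query, if he can afford it. Syrgkanis and Gehrke gave an $O(\log n+\log m)$-approximation to the optimal revenue, assuming an oracle for this cheapest set. When the base queries are the selections, $m$ grows with the database.

We remove this dependence for conjunctive demand queries, with selections as base queries and instance-based determinacy. For chain queries with at most $k$ atoms we obtain the ratio $1+\ln(kn)+\varepsilon$, and $1+\ln n+\varepsilon$ if all answers are nonempty. Both follow from a bound that holds for every instance with an oracle. For all conjunctive queries with unary predicates, at most $k$ atoms and arity at most $r$, we give a randomized $O(r\log n+\log k)$-approximation that needs no oracle and never reads the data. These guarantees hold against the total value of the buyers. Against that benchmark, the last one is tight for large $n$ and fails for unions of conjunctive queries.

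Finally, under the oracle assumption alone, with no bound on query size, we show that the ratio $(1-\varepsilon)\ln(nm)$ is NP-hard to achieve.

## 1 Introduction

A data seller cannot list a price for every query that a customer might ask. In the framework of Koutris et al. [15] she prices a set of base queries, typically all selections, and every other price is derived from these so as to rule out arbitrage.

Syrgkanis and Gehrke [16] asked how the base prices should be chosen. Their main theorem is that one well-chosen common price collects a $1/H_{nm}$ fraction of the total value, where $H_s$ is the $s$-th harmonic number. Their multi-price schemes do at least as well on every instance, with the same worst-case bound.

There is one selection for every possible value of every attribute. So $m$ measures the size of the data, and the guarantee weakens as the database grows, even if the demand stays the same. In this paper we study when that loss can be avoided.

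**Buyer Utility Model.** Buyer $i\in[n]$ wants the answer to a query $q_i$ and has value $v_i$ for it. The seller knows these pairs. The total value $V=\sum_i v_i$ is an upper bound on the optimal revenue $\mathrm{OPT}$.

**Query Pricing Model.** The seller posts nonnegative prices $p$ on a set $\mathcal B$ of $m$ base queries. Buyer $i$ is quoted the price $f_i(p)$ of the cheapest set of base queries that determines $q_i$. The revenue is
$$\mathcal R(p)=\sum_{i:\,f_i(p)\le v_i}f_i(p).$$

**Main Question.** *Can the seller guarantee a fraction of the optimal revenue that does not depend on the size of her database?*

### Our Results

We start in the full generality of [16], assuming only an oracle for the cheapest determining set. We define a parameter $W\le nm$, which measures how much the other buyers are affected when one buyer's price is raised. We then compute prices with revenue at least $V/(1+\ln W+\varepsilon)$ (Theorem 1).

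Next we consider selections as base queries, with instance-based determinacy. Let the queries have at most $k$ atoms and the relations have arity at most $r$. Let $d\le n$ be the largest number of buyers whose queries mention the same relation. We obtain the following ratios against $V$, none of which involves $m$.

| Demand queries | Ratio | Scheme |
|---|---|---|
| Chain queries with nonempty answers | $1+\ln d+\varepsilon$ | Deterministic, uses min-cut (Theorem 3) |
| All chain queries | $1+\ln(kd)+\varepsilon$ | Deterministic, uses min-cut (Theorem 3) |
| All conjunctive queries with unary predicates | $O(r\log 2d+\log k)$ | Randomized, no oracle (Theorem 4) |

The last row allows projections and self-joins. It therefore includes queries whose prices are NP-hard to compute [15].

Against $V$, the first ratio is within an additive $1/2+\varepsilon$ of the best possible. The last is tight up to a constant when $d=n\ge\max\{r^2,1+\log_2k\}$. For unions of just two conjunctive queries, an $\Omega(\log m)$ gap between $V$ and $\mathrm{OPT}$ returns (Theorem 5).

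Last, we show that the oracle assumption alone does not allow a ratio of $(1-\varepsilon)\ln(nm)$ against $\mathrm{OPT}$, unless P = NP (Theorem 6). This holds even with $n=\Theta(\log m)$ buyers. So any improvement on the leading term of [16] has to use further properties of the queries, as ours do.

### Related Work

**Pricing Relational Data.** Koutris et al. [15] characterized the arbitrage-free price function and reduced it to a minimum cut for chain queries. We use their observation that the selections on one attribute determine the whole relation. The revenue problem and its formulation as item pricing come from [16]. Chawla, Deep, Koutris and Teng [8] maximize revenue in a different framework, where the items are candidate databases and every buyer is single-minded. Wu et al. [17] design arbitrage-free menus of information products for Bayesian decision makers.

**Envy-Free Item Pricing.** The $O(\log n+\log m)$ bound is due to Guruswami et al. [14] for single-minded buyers, and to Balcan, Blum and Mansour [3] for general valuations. To our knowledge it has remained the best bound for the valuations that arise from chain or conjunctive queries. For single-minded buyers it was improved by Briest and Krysta [4], and then by Cheung and Swamy [10], whose ratio is logarithmic in the largest number of buyers sharing an item.

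The work of Cheung and Swamy is the closest to Theorem 1. The idea of using dual prices for a geometric sequence of capacities is theirs, as is the telescoping argument. Elbassioni, Fouz and Swamy [12] extended it beyond single-minded buyers, but gave up envy-freeness. We keep envy-freeness by continuing to fractional capacities, and $W$ tells us how far to continue. Anshelevich, Kar and Sekar [1] treat multi-minded buyers in large markets under regularity assumptions, with a ratio that depends on bundle sizes.

Theorem 4 uses the familiar device of rescaling a price vector at random [3, 9]. Like Balcan and Blum [2], it gives most items away in order to control what buyers pay.

**Hardness of Pricing.** Demaine et al. [11] proved $\log^{c}n$ hardness, for some $c>0$, for single-minded pricing. Chalermsook et al. [6] proved $\log^{1-\varepsilon}(n+m)$ hardness for single-minded and unit-demand pricing. Both results need assumptions stronger than P ≠ NP. Reductions from independent set have been used for pricing before [5, 7]. Theorem 6 gives the exact leading constant under P ≠ NP, but for the richer valuations of [16].

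## 2 Query Pricing Model

A *support* of buyer $i$ is a set $C\subseteq\mathcal B$ that determines $q_i$ on the seller's database $D$. Writing $p(C)=\sum_{b\in C}p_b$, we have
$$f_i(p)=\min\{p(C): C\text{ is a support of }i\}.$$
As a minimum of nonnegative linear functions, $f_i$ is monotone, and for $\theta\ge0$ and $p,p'\ge 0$ it satisfies
$$f_i(\theta p)=\theta f_i(p),\qquad f_i(p+p')\ge f_i(p)+f_i(p').\tag{1}$$

A buyer never pays if he has value zero, has no support, or has the empty set as a support. We delete such buyers before defining $V$.

As in [16], the seller may post any nonnegative vector. She can *withdraw* a base query by pricing it above every $v_i$. We write this price as $\infty$, and a withdrawn query stays withdrawn when prices are rescaled.

**Polynomial Oracle Assumption.** Given $i$ and rational $p\ge0$, a cheapest support of $i$ can be found in polynomial time. We say explicitly where this is assumed.

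**Selections and Conjunctive Queries.** Sections 4 and 5 use the concrete model of [15, 16]. Each attribute $R.j$ has a public, finite, nonempty set of possible values, called its *column*. An instance may contain any set of tuples formed from the columns. The base queries are all the selections $\sigma_{R.j=a}$. A set $C$ determines $q$ if $q(D')=q(D)$ for every instance $D'$ that agrees with $D$ on all queries in $C$.

The selection $\sigma_{R.j=a}$ *covers* every possible tuple of $R$ whose $j$-th entry is $a$. Two instances agree on $C$ exactly when they differ only in tuples that $C$ does not cover.

A *conjunctive query* has the form
$$q(\bar x)=\exists\bar y\;\; R_1(\bar z_1)\wedge\dots\wedge R_k(\bar z_k)\wedge\varphi(\bar x,\bar y).$$
Every variable occurs in some atom $R_s(\bar z_s)$, and relations and variables may repeat. The predicate $\varphi$ does not depend on the instance. We speak of *unary predicates* when $\varphi$ restricts each variable to a given set of values, which includes the use of constants.

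The query is *full* if $\bar y$ is empty and *Boolean* if $\bar x$ is empty. A *chain query* is a full query $R_1(x_0,x_1)\wedge\dots\wedge R_k(x_{k-1},x_k)$ on distinct relations. Chain queries satisfy the oracle assumption [15].

An assignment of values to the variables is *admissible* if it satisfies $\varphi$ and respects the columns of all atoms. This notion does not involve $D$. A query with no admissible assignment is always empty, so its buyer has been deleted. With unary predicates, an admissible assignment can be found one variable at a time.

## 3 Approximately Optimal Pricing

In this section the base queries and the notion of determinacy are arbitrary. Fix a support $C_i$ for each buyer, and let $c_b=|\{i:b\in C_i\}|$. Define the *interference* of this choice as
$$W=\max_i\;\min\{c\cdot h:\ h\ge0,\ f_i(h)\ge1\}.$$
Thus any one buyer's price can be raised by a unit while the total cost of $C_1,\dots,C_n$ rises by at most $W$. Since $c\cdot h\ge h(C_i)\ge f_i(h)$, we have $W\ge1$. Taking $h$ to be the all-ones vector gives $W\le nm$.

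For $\lambda>0$, let
$$\Phi_\lambda(p)=\lambda\,c\cdot p+\sum_i\max\{0,\,v_i-f_i(p)\}.$$
Minimizing $\Phi_\lambda$ over $p\ge0$ is the linear program
$$\min\ \lambda\,c\cdot p+\sum_iu_i\quad\text{s.t.}\quad u_i+p(C)\ge v_i\ \text{ for every } i\text{ and support }C\text{ of }i,\qquad u,p\ge0.\tag{2}$$
The oracle separates its constraints, so the ellipsoid method solves it exactly in polynomial time [13].

> **Algorithm 1: Dual-Price Scheme.**
> **Input:** the buyers, supports $C_1,\dots,C_n$, and a rational $\varepsilon\in(0,1]$.
> 1. Let $\gamma=\varepsilon/\lceil1+\log_2(nm)\rceil$ and $\lambda_s=(1+\gamma)^{-s}$.
> 2. For $s=0,1,\dots$, up to and including the first $s$ with $\lambda_s<1/(nm)$, compute a minimizer $p^s$ of $\Phi_{\lambda_s}$.
> 3. Output the vector $p^s$ with the largest revenue.

The algorithm does not need to know $W$.

**Theorem 1.** *Under the polynomial oracle assumption, Algorithm 1 runs in time polynomial in the input size and $1/\varepsilon$, and its revenue is at least $V/(1+\ln W+\varepsilon)$.*

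*Proof.* The algorithm solves polynomially many programs (2), each with coefficients of polynomial length. Let $\mathcal R^*$ be its revenue and let $\phi_s=\Phi_{\lambda_s}(p^s)$.

We first show that
$$\lambda_s\,c\cdot p^s\le\mathcal R(p^s)\le\mathcal R^*.\tag{3}$$
Replace $p^s$ by $(1-\eta)p^s$, with $\eta>0$ so small that every buyer with $f_i(p^s)>v_i$ is still priced out. By (1), the term of each other buyer increases by exactly $\eta f_i(p^s)$. So $\Phi_{\lambda_s}$ changes by $\eta\,(\mathcal R(p^s)-\lambda_s\,c\cdot p^s)$. This change is nonnegative because $p^s$ is a minimizer, which proves (3).

For $s\ge1$ it follows that
$$\phi_{s-1}\le\Phi_{\lambda_{s-1}}(p^s)=\phi_s+\gamma\lambda_s\,c\cdot p^s\le\phi_s+\gamma\mathcal R^*.\tag{4}$$

We now bound the two ends of the sequence. Every $p$ satisfies $c\cdot p=\sum_ip(C_i)\ge\sum_if_i(p)$, and $\lambda_0=1$. Hence $\phi_0\ge V$.

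Let $S$ be the least index with $\lambda_SW<1$. The algorithm reaches it because $W\le nm$. We claim that $f_i(p^S)\ge v_i$ for all $i$. Otherwise let $\eta=v_i-f_i(p^S)>0$, and choose $h\ge0$ with $f_i(h)\ge1$ and $c\cdot h\le W$. Add $\eta h$ to $p^S$. By (1), the term of buyer $i$ falls by $\eta$, and no other buyer's term rises. The linear term rises by at most $\eta\lambda_SW<\eta$. This contradicts minimality and proves the claim. Therefore $\phi_S=\lambda_S\,c\cdot p^S\le\mathcal R^*$ by (3).

Summing (4) now gives $V\le(1+\gamma S)\mathcal R^*$. Since $(1+\gamma)^{S-1}\le W$ and $\ln(1+\gamma)\ge\gamma/(1+\gamma)$,
$$1+\gamma S\le(1+\gamma)(1+\ln W)\le1+\ln W+\varepsilon.\qquad\blacksquare$$

The theorem recovers the orders of both earlier bounds. If each $C_i$ has minimum size $t_i$, then the constant vector $h=1/t_i$ gives $W\le\sum_it_i/\min_it_i$, which corresponds to [16]. For single-minded buyers, the indicator of one item of the bundle gives $W\le\max_bc_b$, which corresponds to [10]. Since the oracle evaluates revenue, we may also add the price vectors of [16] to Step 3. The output is then at least as good as theirs on every instance.

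## 4 Improved Schemes for Conjunctive Queries

A buyer may need a very large number of selections. We show that once the seller restricts herself to one column per relation, a few selections are enough to control his price.

### 4.1 Selling One Column per Relation

For $j\in[r]$, let $\mathcal B_j$ consist of all selections on attribute $\min\{j,\operatorname{arity}(R)\}$ of each relation $R$. Every possible tuple is covered by exactly one member of $\mathcal B_j$.

Let $C_i^j$ be the set of members of $\mathcal B_j$ on the relations mentioned by $q_i$. It is a support of $i$, and each selection lies in at most $d$ of the sets $C_1^j,\dots,C_n^j$. Hence
$$\sum_if_i(p)\le d\cdot p(\mathcal B_j).\tag{5}$$

Fix an admissible assignment $\alpha_i$ for each $q_i$, and let $a_i$ be the tuple it assigns to the output variables. This tuple may or may not be an answer on $D$. We use it to make two choices.

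- The assignment $\alpha_i$ maps the atoms of $q_i$ to at most $k$ tuples. Let $E_i\subseteq\mathcal B_1$ be the set of selections covering them, so $|E_i|\le k$.
- If $q_i$ is not Boolean, take the leftmost occurrence of an output variable in its atoms. Say it is the variable $x$, in position $j(i)$ of an atom on the relation $R$. Let $b_i=\sigma_{R.j(i)=\alpha_i(x)}\in\mathcal B_{j(i)}$.

**Lemma 2.** *For every database $D$, each buyer is of exactly one of the following types.*

*(a) $a_i\notin q_i(D)$. Then every support contained in $\mathcal B_1$ meets $E_i$.*

*(b) $a_i\in q_i(D)$ and $q_i$ is not Boolean. Then every support contained in $\mathcal B_{j(i)}$ contains $b_i$.*

*(c) $q_i$ is Boolean and true on $D$. Then every support contains a selection on the relation of the first atom. Moreover, some support consists of one selection for each atom, on that atom's relation.*

*Proof.* (a) Suppose $C\subseteq\mathcal B_1$ misses $E_i$. Insert into $D$ the images of all atoms under $\alpha_i$. None of them is covered by $C$, and $a_i$ becomes an answer. So $C$ is not a support.

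(b) Suppose $C\subseteq\mathcal B_{j(i)}$ omits $b_i$. Delete from $R$ all tuples with $\alpha_i(x)$ in position $j(i)$. None of them is covered by $C$. Every assignment producing $a_i$ maps the chosen atom to such a tuple, so $a_i$ stops being an answer. Again $C$ is not a support.

(c) If $C$ has no selection on the first atom's relation, then emptying that relation makes the query false without changing any answer to $C$. For the second claim, take an assignment that makes $q_i$ true on $D$, and cover each of its tuples by one selection. Every instance that agrees with $D$ on these selections contains those tuples, and so satisfies $q_i$. $\blacksquare$

### 4.2 Chain Query Valuations

**Theorem 3.** *Let the base queries be the selections, with instance-based determinacy. Let the demand queries be chain queries, or any full conjunctive queries satisfying the oracle assumption, with at most $k$ atoms. In time polynomial in the input size and $1/\varepsilon$, one can compute prices with revenue at least*
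$$\frac{V}{1+\ln(kd)+\varepsilon}.$$
*If every $q_i(D)$ is nonempty, the same prices have revenue at least $V/(1+\ln d+\varepsilon)$.*

*Proof.* Withdraw all selections outside $\mathcal B_1$. Run Algorithm 1 on the base set $\mathcal B_1$ with the supports $C_i^1$, so that $c_b\le d$ for all $b$. To obtain an oracle for this restricted instance, call the original one with each withdrawn selection priced at $1+p(\mathcal B_1)$.

For a full query, $j(i)=1$ and $b_i\in E_i$. By Lemma 2(a) and (b), every support in $\mathcal B_1$ meets $E_i$. Taking $h$ to be the indicator of $E_i$ gives $W\le kd$.

If all answers are nonempty, choose each $\alpha_i$ to be an answer. This choice is made only in the analysis. By Lemma 2(b) we may take $h$ to be the indicator of $b_i$, so $W\le d$. Both claims now follow from Theorem 1. $\blacksquare$

**Example.** The standard harmonic instance, also used in [16], shows that little room is left. Let $n$ buyers want the same nonempty chain query, with values $1,\frac12,\dots,\frac1n$. They all face the same price, so the revenue is at most $1$. Here $d=n$ and $V=H_d>\ln d+\frac12$.

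### 4.3 A Simpler Scheme Without an Oracle

With projections, different buyers call for different columns, and we may be unable to evaluate $f_i$. However, $E_i$ and $b_i$ were defined without reference to $D$. So the seller can prepare for all three cases of Lemma 2 without knowing which one applies.

> **Algorithm 2: Randomized Scheme for Conjunctive Queries.**
> **Input:** the schema and the triples $(v_i,q_i,\alpha_i)$.
> 1. For $j\in[r]$, let $\pi^j$ withdraw everything outside $\mathcal B_j$. It prices $b\in\mathcal B_j$ at the total value of the non-Boolean buyers with $j(i)=j$ and $b_i=b$.
> 2. Let $\pi^-$ withdraw everything outside $\mathcal B_1$. It prices $b\in\mathcal B_1$ at $\sum_{i:\,b\in E_i}v_i$.
> 3. Let $\pi^+$ price every selection on a relation $R$ at $\rho_R$, the total value of the buyers whose first atom is on $R$.
> 4. List the vectors $2^{-s}\pi^j$ for $j\in[r]$ and $0\le s\le\lceil\log_2 4d\rceil$, and the vectors $2^{-s}\pi^-$ and $2^{-s}\pi^+$ for $0\le s\le\lceil\log_2 8kd\rceil$.
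> 5. Output a uniformly random entry of the list.

The list has length
$$\Lambda=r\,(\lceil\log_2d\rceil+3)+2\,(\lceil\log_2kd\rceil+4)=O(r\log2d+\log k).$$

**Theorem 4.** *Let the base queries be the selections on relations of arity at most $r$, with instance-based determinacy. Let each demand query be conjunctive with at most $k$ atoms, and either have unary predicates or come with an admissible assignment. Algorithm 2 runs in polynomial time and uses neither $D$ nor an oracle. For every database $D$, its expected revenue is at least $V/(4\Lambda)$.*

*Proof.* Only the revenue bound needs an argument. Fix $D$. Assign $\pi^-$ to the buyers of type (a), $\pi^{j(i)}$ to each buyer $i$ of type (b), and $\pi^+$ to the buyers of type (c). Let $g_i$ be the price of $q_i$ under the assigned vector. By Lemma 2, every support of finite cost contains a selection priced at least $v_i$. So $g_i\ge v_i$.

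We next bound the total of these prices for each type. By (5),
$$\sum_{\text{type (a)}}g_i\le d\,\pi^-(\mathcal B_1)\le kdV,\qquad \sum_{\text{type (b)}}g_i\le\sum_{j=1}^r d\,\pi^j(\mathcal B_j)\le dV.$$
For type (c), Lemma 2 bounds $g_i$ by the sum of $\rho_R$ over the atoms of $q_i$. A relation occurs in at most $kd$ atoms over all buyers, and $\sum_R\rho_R=V$. So the prices of type (c) total at most $kdV$.

It follows that the buyers of type (b) with $g_i>4d\,v_i$ have total value at most $V/4$. The same holds for the buyers of types (a) and (c) with $g_i>8kd\,v_i$. The remaining buyers have total value at least $V/2$.

For a remaining buyer, let $s\ge0$ be the least integer with $2^{-s}g_i\le v_i$. His assigned vector, scaled by $2^{-s}$, is on the list. Under it he buys and pays at least $v_i/2$: this follows from minimality if $s\ge1$, and from $g_i\ge v_i$ if $s=0$. Hence the revenues of the $\Lambda$ entries sum to at least $V/4$. $\blacksquare$

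When an oracle is available, taking the best entry of the list gives the same guarantee deterministically.

### 4.4 Tightness Against the Total Value

We now show that both terms of Theorem 4 are needed, and that it does not extend to unions.

**Theorem 5.** *With selections as base queries, instance-based determinacy and unary predicates, there are instances of the following kinds.*

*(i) For all $r\ge2$ and $s\ge1$: one relation of arity $r$ and $n=rs$ one-atom conjunctive queries, with $V/\mathrm{OPT}\ge rH_s/3$.*

*(ii) For all $L\ge1$: one unary relation and $L+1$ conjunctive queries of at most $2^L$ atoms, with $V/\mathrm{OPT}\ge(L+1)/2$.*

*(iii) For all $L\ge1$: one binary relation with $m<2^{L+2}$, and $L$ queries that are each a union of two one-atom conjunctive queries, with $V/\mathrm{OPT}\ge L/2$.*

*Proof.* Every query below is monotone, and its output on $D$ contains its output on any other instance. For such a query we have:

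$(*)$ $C$ is a support if and only if the tuples of $D$ covered by $C$ already produce the whole output.

Indeed, these tuples form the smallest instance that agrees with $D$ on $C$.

(i) The $r$ columns will be disjoint, so we identify each value with its selection. Let $t_j=(2n)^{r-j}$. Start with $t_1$ values in each column and no tuples, and build the relation $R$ in stages $j=1,\dots,r$.

At the start of stage $j$, let $U_j$ be the set of existing values outside column $j$. Note that $|U_j|\ge t_j$. For each $A\subseteq U_j$ of size $t_j-1$, create $t_j$ new values in column $j$, called the *targets* of $A$. For each target $a$ of $A$ and each $e\in U_j\setminus A$, insert a tuple that contains $a$ and $e$ in their columns. Fill its other positions with new values created for this tuple.

Let $X_j$ be the set of targets of stage $j$, and let $Y_j$ be the set of all values that exist at the end of that stage. The query $Q_j$ returns column $j$ of the tuples that have their $j$-th entry in $X_j$ and all entries in $Y_j$. These are exactly the tuples of stage $j$, since earlier tuples avoid $X_j$ and later ones contain a target outside $Y_j$. So $Q_j(D)=X_j$. By $(*)$, a set is a support of $Q_j$ exactly when it covers a stage-$j$ tuple for each target in $X_j$. This has two consequences.

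- *Any $t_j$ values of $U_j$ form a support of $Q_j$.* For each $A$, one of them lies outside $A$.
- *Every support $C$ of $Q_j$ contains at least $t_j$ values of $Y_j$.* This is clear if $|C\cap U_j|\ge t_j$. Otherwise $C\cap U_j$ lies in some $A$. Then for each of the $t_j$ targets of $A$, the set $C$ contains either that target or a filler of one of its stage-$j$ tuples. These values are distinct and lie in $Y_j$.

Give each $Q_j$ a group of $s$ buyers with values $1,\frac12,\dots,\frac1s$. Then $V=rH_s$, and each group pays at most $1$.

Fix any prices under which someone buys, and let $j$ be the first group with a purchase. There is a set $Z\subseteq Y_j$ of $t_j$ values with total price at most $1$. At most one column holds more than half of $Z$. For every other $j'>j$ we have $|Z\cap U_{j'}|\ge t_j/2\ge t_{j'}$. The $t_{j'}$ cheapest values of $Z\cap U_{j'}$ form a support of $Q_{j'}$, and they cost at most $2t_{j'}/t_j\le1/n$. So all these groups together pay at most $1$. Adding group $j$ and the one possible exception gives revenue at most $3$.

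(ii) The column consists of the leaves of a complete binary tree of depth $L$, and the relation contains all of them. Buyer $\ell\in\{0,\dots,L\}$ has value $1$. He asks whether every subtree rooted at depth $\ell$ has a leaf in the relation, which takes $2^\ell$ atoms.

Let $\mu(x)$ be the lowest price in the subtree of a node $x$. By $(*)$, $f_\ell(p)$ is the sum of $\mu(x)$ over the nodes of depth $\ell$. Both children $x'$ of $x$ satisfy $\mu(x')\ge\mu(x)$, so $f_{\ell+1}(p)\ge2f_\ell(p)$. The prices that are at most $1$ therefore sum to at most $2$.

(iii) Both columns consist of all nodes of the same tree. The relation contains $(x,y)$ and $(y,x)$ whenever $x$ is a proper ancestor of $y$. Buyer $\ell\in\{0,\dots,L-1\}$ has value $1$ and the query
$$q_\ell(x)=\exists y\;\big(R(x,y)\vee R(y,x)\big)\wedge\operatorname{depth}(x)=\ell\wedge\operatorname{depth}(y)>\ell .$$
A selection on either column covers a witness for $x$ exactly when it names a node in the subtree of $x$. Let $\mu(x)$ be the lowest price of such a selection. As in (ii), $f_{\ell+1}(p)\ge2f_\ell(p)$, and the revenue is at most $2$. $\blacksquare$

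Let $n\ge\max\{2,r^2,1+\log_2k\}$, and consider conjunctive instances with unary predicates, at most $n$ buyers, arity at most $r$ and at most $k$ atoms. Theorems 4 and 5, with the harmonic example for $r=1$, show that the worst ratio $V/\mathrm{OPT}$ over these instances is $\Theta(r\log n+\log k)$.

## 5 Hardness of Optimal Pricing

Theorem 5 concerns the benchmark $V$. It leaves open that an algorithm competing directly with $\mathrm{OPT}$ might avoid the $\log m$ term in general. We rule this out using the following theorem of Zuckerman [18]: for every fixed $0<\delta<1/2$, it is NP-hard to distinguish $N$-vertex graphs with an independent set of size at least $N^{1-\delta}$ from those whose independent sets all have size at most $N^\delta$.

**Theorem 6.** *For every fixed $\varepsilon\in(0,1)$, it is NP-hard to approximate the optimal revenue within $(1-\varepsilon)\ln(nm)$ on a class of instances that satisfies the polynomial oracle assumption. This holds with $n=\Theta(\log m)$, and also with $n=m^{a+o(1)}$ for any fixed rational $a>0$.*

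*Proof.* Let $g>6/\varepsilon$ be an integer and let $\delta=1/g$. Take a graph $G$ from Zuckerman's theorem. We may assume that $G$ has an edge and that $N$ is large.

*Sizes and values.* Let $\tau=\lfloor N^\delta\rfloor+1$, and let $S$ be the largest integer with $\tau2^S\le N^{1-\delta}$. Then $2^S\ge N^{1-2\delta}/4$. Take $n=2g(S+1)$ or $n=\lceil N^a\rceil$. In both cases $n\ge2g(S+1)$. Define
$$t_i=\tau\,2^{\min\{S,\lfloor(i-1)/g\rfloor\}},\qquad T_i=t_1+\dots+t_i .$$
Let $v_i$ be $t_i/T_i$ rounded down to an integer power of $1+\delta$. The $t_i$ are nondecreasing, so $t_i/T_i\in[1/n,1]$. Hence the $v_i$ take only $L=O(\log N)$ distinct values $w_1,\dots,w_L$.

*The instance.* There are $L$ unary relations $R_1,\dots,R_L$. Each has the vertex set of $G$ as its column and contains every vertex. Write $(x,\ell)$ for the selection of $x$ in $R_\ell$, so $m=NL$. Call $\{x\}\times[L]$ the *row* of $x$.

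A buyer $i$ with $v_i=w_\ell$ asks whether both of the following hold: at least $t_i$ vertices lie in all $L$ relations, and $R_\ell$ contains both ends of some edge of $G$. By $(*)$, his supports are the sets that contain $t_i$ whole rows and also contain $(x,\ell)$ and $(y,\ell)$ for some edge $xy$.

The oracle tries each edge $xy$. It takes $(x,\ell)$ and $(y,\ell)$, sets their prices to zero, and adds the $t_i$ cheapest rows. The cheapest set found in this way is optimal, and the time is polynomial.

*The total value.* For $i>g$, each of the preceding $g$ sizes is at least $t_i/2$. So $t_i\le2\delta T_{i-1}$, and
$$\ln\frac{T_i}{T_{i-1}}\le\frac{t_i}{T_{i-1}}\le(1+2\delta)\frac{t_i}{T_i}\le(1+2\delta)(1+\delta)\,v_i .$$
We have $T_g=g\tau$, and at least half of the buyers have $t_i=\tau2^S$. Thus $T_n/T_g\ge nN^{1-2\delta}/(8g)$. Summing over $i>g$ gives
$$V\ge(1-5\delta)\ln(nN)-\ln(8g)\ge(1-6\delta)\ln(nm)>(1-\varepsilon)\ln(nm)$$
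for large $N$, since $\ln m=\ln N+O(\ln\ln N)$.

*If $G$ has an independent set of size at least $N^{1-\delta}$, then $\mathrm{OPT}=V$.* Let $I$ be a maximum independent set. Price $(x,\ell)$ at $0$ if $x\in I$, and at $w_\ell$ otherwise. Consider a buyer with $v_i=w_\ell$. Every edge has an end outside $I$, so each of his supports costs at least $w_\ell$. There is a vertex $y\notin I$, and by maximality it has a neighbor in $I$. Since $|I|\ge t_i$, the rows of $I$ together with $(y,\ell)$ form a support of cost $w_\ell$. So every buyer pays his full value.

*If all independent sets have size at most $N^\delta$, then $\mathrm{OPT}\le1$.* Now any $t_i$ vertices contain an edge, so any $t_i$ rows form a support. Fix prices $p$, and let $\beta(t)$ be the average price of the $t$ cheapest rows. Then $\beta$ is nondecreasing and $f_i(p)=t_i\beta(t_i)$. If anyone buys, let $i$ be the largest index of a buyer who does. From $t_i\beta(t_i)\le v_i\le t_i/T_i$ we obtain
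$$\mathcal R(p)\le\sum_{i'\le i}t_{i'}\beta(t_{i'})\le T_i\,\beta(t_i)\le1 .$$

An algorithm with ratio $(1-\varepsilon)\ln(nm)$ therefore finds revenue above $1$ exactly in the first case. The oracle evaluates the revenue, so this would distinguish the two cases in polynomial time. $\blacksquare$

These queries are themselves conjunctive, with $t_iL+2$ atoms and a predicate expressing distinctness and adjacency. Their size grows polynomially with $m$, so there is no conflict with Theorem 4.

## 6 Discussion and Conclusions

Under the oracle assumption alone, the ratio $H_{nm}$ of Syrgkanis and Gehrke has the best possible leading term unless P = NP. For the queries that motivate the model, the dependence on the data can be removed. With selections as base queries, chain queries admit the ratio $1+\ln(kd)+\varepsilon$. Conjunctive queries of bounded size and arity admit the ratio $O(\log 2d)$ on databases of any size.

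The reason is Lemma 2. Either a buyer has a support of at most $k$ selections, or selling one suitable column per relation forces him to use one of at most $k$ given selections. In a union, the same answer can come from two different columns of one relation, and Theorem 5(iii) shows that the guarantee against $V$ is then lost.

## 7 Future Directions

The factor $r$ in Theorem 4, and the $\log m$ loss for unions, are shown to be necessary only against the total value. An algorithm that uses a better upper bound on $\mathrm{OPT}$ might avoid them. We also leave open whether the $\ln k$ term is needed for chain queries with empty answers. Finally, it would be useful to match Theorem 3 with a combinatorial algorithm, and to compare these schemes with those of [16] on real workloads.
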